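\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\title{Faster anti-incursion algorithms for unknown probabilistic adversaries on large connected graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A cop walks along the edges of a connected $n$-vertex graph, while a gambler appears in each turn at a vertex drawn from a fixed distribution that the cop does not know. How long should the cop expect to search?

Geneson bounded the expected capture time by about $1.95n$, sharpening a bound of Komarov and Winkler. We prove a bound of $1.61n+O(1)$ when the cop may choose her initial vertex at random and keep it secret. If she chooses the vertex but must announce it before the gambler picks his distribution, we prove a bound of $1.64n+O(1)$.
\end{abstract}

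\section{Introduction}

Komarov and Winkler \cite{KW} introduced the game of cop versus gambler as a model for a program that moves through a linked list of ports to intercept an enemy packet. It is played on a connected graph $G$ with vertices $1,\ldots,n$. The cop chooses an initial vertex, and in each turn she stays put or crosses an edge. At the same time the gambler jumps to vertex $v$ with probability $p_v$, independently of the past. He is caught in the first turn in which the two players are at the same vertex. He is \emph{known} or \emph{unknown} according to whether the cop is told $p_1,\ldots,p_n$.

Against a known gambler, the expected capture time under optimal play is $n$ \cite{KW}. Against an unknown gambler, Komarov and Winkler achieved about $1.97n$ and conjectured that $3n/2$ is possible. Geneson \cite{G} lowered their bound to $1.95335n$. This is the best general bound that we know of in the literature; see also \cite{G2,GQST}.

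For an unknown gambler it may matter whether he sees the cop's initial vertex. In \cite{GQST}, for example, he picks his distribution after she picks that vertex. We improve the bound under both conventions.

\begin{thm}\label{main}
Let $G$ be a connected $n$-vertex graph.
\begin{enumerate}
\item The cop has a randomized strategy, with a random initial vertex, whose expected capture time against every fixed distribution is at most $1.61n+O(1)$.
\item The cop has a randomized strategy, starting at a vertex that depends only on $G$, whose expected capture time against every fixed distribution is at most $1.64n+O(1)$.
\end{enumerate}
The implied constants are absolute.
\end{thm}

Three ingredients come from earlier work. Touring a tree in a random direction goes back to Gal's work on search games \cite{Gal}. Komarov and Winkler \cite{KW} used such tours against the gambler, with pauses at the leaves, and Geneson \cite{G} chose at random the leaves at which to pause. Our main change is that the cop varies her pace. She skips most leaves at the beginning of her first tour and becomes more thorough as it goes on. Section \ref{alg} describes the two algorithms, and Section \ref{ana} proves Theorem \ref{main}.

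\section{Unknown Gambler Pursuit Algorithms}\label{alg}

We may assume that $n\ge3$. Let $T$ be a spanning tree of $G$ with $\ell$ leaves, and let $T_0$ be the tree left after deleting them. The word \emph{leaf} always refers to a leaf of $T$.

Choose a vertex $o$ of $T_0$ such that every component of $T-o$ contains at most $\ell/2$ leaves. This is the usual centroid: start anywhere in $T_0$, and move toward a component with more than $\ell/2$ leaves for as long as there is one. Arrange the components into three groups, possibly empty, with $f_1\ell$, $f_2\ell$ and $f_3\ell$ leaves, where each $f_k\le1/2$. To do so, merge the two groups with the fewest leaves for as long as there are four or more.

For each group $k$, form a list $L_k$ of \emph{steps}, each taking one turn. It consists of a step that stays at $o$, then a closed depth first search from $o$ of the part of $T_0$ in group $k$, then another step that stays at $o$. The gap between two consecutive steps of $L_k$ is a \emph{stop} of the vertex that the cop occupies there. Insert each leaf of group $k$ into $L_k$ at one stop of its neighbor. In all, the three lists contain $\ell$ leaves and $m=2(n-\ell)+4$ steps.

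Each algorithm arranges these entries into a \emph{lap}, which is repeated until capture, and gives each leaf a \emph{type} $1$, $2$ or $3$. When the cop reaches the entry of a leaf, she either skips it, which takes no time, or makes an \emph{$s$-visit}, which consists of $s$ turns at the leaf followed by one turn at its neighbor. To decide, she draws labels $x_v,y_v\in\{0,1,2\}$ for each leaf $v$, uniformly and independently of all other choices.
\begin{itemize}
\item Type 1: if $x_v=0$, make a $3$-visit in lap 1. Otherwise make a $2$-visit in lap 2.
\item Type 2: if $x_v\ne0$, make a $2$-visit in lap 1. Otherwise make a $5$-visit in lap 2.
\item Type 3: make a $2$-visit in lap 1.
\end{itemize}
She also makes a $6$-visit in every lap $j\equiv y_v \pmod 3$, where $j\ge3$ for types 1 and 2, and $j\ge2$ for type 3. In all other laps she skips $v$. Thus the entry of a leaf of type $i$ in lap $j$ has expected duration $c_{ij}$, where
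\[
c_{11}=\tfrac43,\qquad c_{12}=c_{21}=c_{22}=2,\qquad c_{31}=3,\qquad c_{ij}=\tfrac73\ \text{ otherwise}.
\]

\medskip\noindent\textbf{Algorithm 1 (secret initial vertex).}
Regard $L_1L_2L_3$ as a cyclic list. Choose a leaf and a direction uniformly and independently. The cop starts at the neighbor of this leaf and spends her first turn there. A lap runs once around the list in the chosen direction, beginning with the chosen leaf. The $r$th leaf in the lap has type 1 if $r\le\ell/4$, type 2 if $\ell/4<r\le13\ell/20$, and type 3 otherwise.

\medskip\noindent\textbf{Algorithm 2 (announced initial vertex).}
The cop starts at $o$. She randomly divides the three groups between two \emph{sides}, in such a way that for every group the side containing it has $5\ell/9$ leaves in expectation. The list of a side is the concatenation of the lists of its groups. One fair coin decides which side comes first in the lap, and another decides whether the two sides' lists are both read forward or both read backward. With probability $9/20$, the first side has type 1 and the second has type 2. Otherwise the first has type 2 and the second has type 3. These four choices are independent.

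\medskip
To see that the required random division exists, put $a_k=1-2f_k$, so that $a_k\ge0$ and $a_1+a_2+a_3=1$. Choose probabilities $\pi_1,\pi_2,\pi_3$ with sum $1$ such that the products $\pi_ka_k$ have a common value $\rho$. If some $a_k=0$, take $\pi_k=1$ and $\rho=0$. Otherwise $\rho=(\sum_k1/a_k)^{-1}\le1/9$. Put group $k$ alone on one side with probability $\pi_k$. If $\phi$ is the fraction of the leaves on the side of group $g$, then $2\phi-1$ equals $-a_k$ when $k=g$ and $a_k$ otherwise. Hence $E(2\phi-1)=\rho$ for every $g$. Putting all groups on one side gives $2\phi-1=1$. A mixture of these two rules therefore gives $E(2\phi-1)=1/9$, or $E(\phi)=5/9$.

\section{Analysis}\label{ana}

Let $C=1.61$ for Algorithm 1 and $C=1.64$ for Algorithm 2. We bound the expected capture time by a weighted average of quantities that each involve at most two of the probabilities $p_v$, and then we bound those quantities.

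For $p\in[0,1]$, write $q=1-p$ and define
\[
g_s(p)=\Big(\frac{2+q^s}{3}\Big)^{1/p},\qquad h_s(p)=\Big(\frac{1+2q^s}{3}\Big)^{1/p},\qquad d(p)=q^{2/p},
\]
taking limits at $p=0$.

\begin{lem}\label{calc}
On $[0,1)$, the functions $g_3$, $g_6$, $h_6$ and $d/q^2$ are increasing, and $g_1$, $d$ and $d/q$ are decreasing. Moreover,
\begin{gather*}
(\ln h_2)''\ge0,\qquad (\ln g_3)''\ge-1,\qquad (\ln d)''\ge-2/q^2,\\
(\ln g_6)''\ge-13,\qquad (\ln h_6)''\ge-13 .
\end{gather*}
\end{lem}

\begin{proof}
The claims about $d$ follow from the series
\[
\ln (d/q^a)=-2+\sum_{k\ge1}\Big(\frac ak-\frac2{k+1}\Big)p^k\qquad(a=0,1,2).
\]
Let $H(p)=\ln\frac{c+q^s}{c+1}$, with $c=2$ for $g_s$ and $c=\frac12$ for $h_s$. The logarithm of the function in question is $f(p)=\int_0^1H'(xp)\,dx$, so
\[
f'(p)=\int_0^1xH''(xp)\,dx,\qquad f''(p)=\int_0^1x^2H'''(xp)\,dx.
\]
Put $w=q^s/(c+q^s)$, which is at most $1/(c+1)$. Differentiating gives
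\begin{align*}
H''&=\frac{sw}{q^2}\big(s(1-w)-1\big),\\
-H'''&=\frac{sw}{q^3}\big((s-1)(s-2)-3s(s-1)w+2s^2w^2\big).
\end{align*}
The sign of $H''$ gives the monotonicity claims. For $h_2$ we have $H'''=4w^2(3-4w)/q^3\ge0$. For $g_3$ we have $-H'''=6(1-9w+9w^2)/(2+q^3)\le3$. For $s=6$,
\[
-H'''=6\sqrt{w(1-w)/c}\,\,(20-90w+72w^2).
\]
The last factor is negative on $[\frac13,\frac23]$ and at most $20(1-3w)$ on $[0,\frac13]$. Since $\sqrt w\,(1-3w)\le\frac29$, we get $-H'''\le80/(3\sqrt c)<39$.
\end{proof}

In particular $g_1\le e^{-1/3}<0.72$ and $d\le e^{-2}q$. The latter inequality, together with $\sqrt{1-r}\le1-r/2$, shows that for $r\in[0,1]$,
\begin{equation}\label{small}
1-r\le\big((1-\tfrac r2)e^{-1}\big)^r,\qquad (1-r)^k\le\big((1-r)e^{-k}\big)^r\quad(k\ge2).
\end{equation}

Call a vertex of $T_0$ a \emph{stem} if it has only one stop. A stem has degree $1$ in $T_0$, so it is adjacent to a leaf. Fix one such leaf as its \emph{partner}. Distinct stems have distinct partners. We divide the gambler's probability among \emph{targets} $z$, each with a weight $w_z$ and a place in one of the lists.
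\begin{itemize}
\item A leaf $v$ is a target of weight $p_v$, placed at its own entry.
\item A stem $u$ is a target of weight $p_u$, placed at the entry of its partner.
\item Any other vertex $u$ gives two targets of weight $p_u/2$, called \emph{marks}, placed in two different stops of $u$.
\end{itemize}
The weights sum to $1$. In Algorithm 1, a target has the type of the last leaf at or before its place in the lap. In Algorithm 2, it has the type of its side.

To each target we attach numbers $\sigma(i,j)$ for $i\in\{1,2,3\}$ and $j\ge0$, with $\sigma(i,0)=1$. They will control the probability of evasion when the target has type $i$ and its place has been passed $j$ times. For a mark, let $\sigma(i,j)=e^{-2j}$.

For a leaf of weight $p$, let $\tau_{3k}=d^{3k}$, $\tau_{3k+1}=d^{3k}g_6$ and $\tau_{3k+2}=d^{3k}h_6$, with all functions evaluated at $p$. For $k\ge0$, set
\begin{gather*}
\sigma(1,1)=g_3,\qquad\sigma(2,1)=h_2,\\
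\sigma(1,2+k)=dg_1\tau_k,\qquad\sigma(2,2+k)=dg_3\tau_k,\qquad\sigma(3,1+k)=d\tau_k.
\end{gather*}

For a stem of weight $r$ whose partner has weight $p$, let
\[
\alpha(p)=\exp\Big(-1-\frac{q^3}{2+q^3}\Big),\qquad\beta(p)=\exp\Big(-1-\frac{2q^2}{1+2q^2}\Big),
\]
and for $k\ge0$, set
\begin{gather*}
\sigma(1,1)=(1-\tfrac r2)\alpha(p),\qquad\sigma(2,1)=(1-\tfrac r2)\beta(p),\\
\sigma(1,2+k)=\sigma(2,2+k)=(1-r)e^{-3-k-\lfloor k/3\rfloor},\\
\sigma(3,1+k)=(1-r)e^{-2-k-\lfloor k/3\rfloor}.
\end{gather*}
For every target, $\sum_j\sigma(i,j)$ is bounded by an absolute constant.

\begin{lem}\label{evade}
Fix the order of the lap and the types. Let $t$ range over the entries of all laps, let $D_t$ be the duration of $t$, and let $j_z(t)$ be the number of times that the place of $z$ has been passed before $t$ begins. If $z$ has type $i_z$, then the expected capture time is at most
\[
\sum_zw_z\sum_tE(D_t)\,\sigma_z\big(i_z,j_z(t)\big)+O(1).
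\]
\end{lem}

\begin{proof}
Each passage of a place in a stop of $u$ is preceded by its own turn at $u$. This turn is the step into that stop, or the first turn of Algorithm 1. Different stops use different turns, and none of these turns belongs to a visit. So, given the labels, the probability of evasion up to the start of $t$ is at most the product $P_t$ of the following factors, where $j$ denotes the relevant $j_z(t)$.

A mark of $u$ contributes $(1-p_u)^j\le(e^{-2j})^{p_u/2}$. A leaf $v$ of weight $p$ contributes
\[
F_v=q^S(1-r)^{j+V}.
\]
Here $V$ is the number of visits to $v$ in the first $j$ laps, $S$ is the number of turns spent at $v$ during them, and $r$ is the weight of the stem whose partner is $v$. If there is no such stem, $r=0$.

The visiting rules give $E(q^S)=\sigma_v(i,j)^p$ for a leaf of type $i$. Indeed, the visit in the three-item list of Section \ref{alg} accounts for the factor $g_3^p$, $h_2^p$, $(dg_1)^p$, $(dg_3)^p$ or $d^p$, and the $6$-visits in $k$ further laps independently account for $\tau_k^p$.

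If $v$ is the partner of $u$, we claim that $E(F_v)\le\sigma_v(i,j)^p\sigma_u(i,j)^r$. This is trivial for $j=0$. For $(i,j)=(1,1)$ and $(2,1)$, the values of $E(F_v)$ are
\[
\frac{2+q^3}3(1-r)\Big(1-\frac{rq^3}{2+q^3}\Big)\quad\text{and}\quad\frac{1+2q^2}3(1-r)\Big(1-\frac{2rq^2}{1+2q^2}\Big),
\]
so the claim follows from (\ref{small}) and $1-x\le e^{-x}$. If $i\le2$ and $j=2+k$, then $j+V\ge3+k+\lfloor k/3\rfloor$ for all labels. If $i=3$ and $j=1+k$, then $j+V\ge2+k+\lfloor k/3\rfloor$. In these cases the claim follows from the second part of (\ref{small}).

The factors $F_v$ are independent, so the weighted inequality of arithmetic and geometric means gives
\[
E(P_t)\le\prod_z\sigma_z\big(i_z,j_z(t)\big)^{w_z}\le\sum_zw_z\,\sigma_z\big(i_z,j_z(t)\big).
\]
The expected capture time is at most $1+\sum_tE(D_tP_t)$. It remains to bound $\sum_t\operatorname{Cov}(D_t,P_t)$ from above by a constant.

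Steps have constant duration, so let $t$ be the entry of a leaf $v$ in lap $j+1$. Then $D_t\in[0,7]$ depends only on the labels of $v$. Changing these labels changes $S$ by at most $9$ and $V$ by at most $1$, so $\max F_v-\min F_v\le(9p+r)\max F_v$. Also $P_t\le e^{2-j}$ for all labels, because every vertex $x$ has $1-p_x$ occurring in $P_t$ with exponent at least $j-2$. Hence $\operatorname{Cov}(D_t,P_t)\le7(9p+r)e^{2-j}$. The sum over all leaves and laps is at most $63\sum_{j\ge0}e^{2-j}$.
\end{proof}

Next we average over the order of the lap and the types. For Algorithm 1, let $(\theta_1,\theta_2,\theta_3)=(\frac14,\frac25,\frac7{20})$ and $\mu_{ik}=\theta_i\theta_k$. For Algorithm 2, let
\[
(\theta_1,\theta_2,\theta_3)=\Big(\frac9{40},\frac12,\frac{11}{40}\Big),\qquad
(\mu_{ik})=\begin{pmatrix}1/8&1/10&0\\1/10&5/18&11/90\\0&11/90&11/72\end{pmatrix}.
\]
Let $\nu_{ik}$ equal $\mu_{ik}$, $\mu_{ik}/2$ or $0$ according as $k<i$, $k=i$ or $k>i$. For a target $z$, define
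\begin{align*}
A(z)&=1+2\sum_i\theta_i\sum_{j\ge1}\sigma_z(i,j),\\
B(z)&=\sum_{i,k}\sum_{j\ge1}c_{kj}\big(\nu_{ik}\,\sigma_z(i,j-1)+(\mu_{ik}-\nu_{ik})\,\sigma_z(i,j)\big).
\end{align*}

\begin{lem}\label{time}
For either algorithm, the expected capture time is at most
\[
(n-\ell)\sum_zw_zA(z)+\ell\sum_zw_zB(z)+O(1).
\]
\end{lem}

\begin{proof}
Fix $z$. Call an entry \emph{early} if it is at or before the place of $z$ in the lap, and \emph{late} otherwise. In lap $j$, an early entry has $j_z(t)=j-1$ and a late entry has $j_z(t)=j$.

The target $z$ has type $i$ with probability $\theta_i$ in Algorithm 2. In Algorithm 1 the number of early leaves is uniform on $\{1,\ldots,\ell\}$, so this probability is $\theta_i+O(1/\ell)$. We make it exact by the following rounding convention, which we take to be part of Algorithm 1: draw a single uniform $\xi\in[0,1)$, independently of everything else, and use $r-\xi$ in place of $r$ when assigning a type to the $r$th leaf. Lemma \ref{evade} holds for every assignment of types, so it is unaffected.

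The expected number of early steps is at most $m/2$. Indeed, changing the direction in Algorithm 1, or both coins in Algorithm 2, makes every early step late. So the steps contribute on average at most
\[
\frac m2+m\sum_i\theta_i\sum_{j\ge1}\sigma_z(i,j)=(n-\ell)A(z)+O(1)
\]
to the inner sum in Lemma \ref{evade}.

Now count the leaves of type $k$ on the event that $z$ has type $i$, counting zero off this event. The expected count is $\ell\nu_{ik}+O(1)$ for early leaves and $\ell(\mu_{ik}-\nu_{ik})+O(1)$ for late leaves. In Algorithm 1 this holds because the number of early leaves is uniform and the types occur in increasing order. In Algorithm 2, the side of $z$ has $5\ell/9$ leaves in expectation, and the second coin makes half of them early on average, up to an error of one. The other side has $4\ell/9$ leaves in expectation, and they are early exactly when they have the smaller type. Multiplying $5/9$ and $4/9$ by the probabilities $9/40$ and $11/40$ of the ordered pairs of types gives the matrix $\mu$. Thus the leaves contribute $\ell B(z)+O(1)$ on average.
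\end{proof}

It remains to show that $\sum_zw_zK(z)\le C$, where $K$ is $A$ or $B$ for either algorithm. Write
\[
K=k_0+\sum_i\sum_{j\ge1}k_{ij}\,\sigma(i,j).
\]
The coefficients are given below, with subscripts on $A$ and $B$ indicating the algorithm. Every $k_{ij}$ not listed equals $\lambda\theta_i$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccccccc}
K&k_0&k_{11}&k_{21}&k_{31}&k_{12}&k_{22}&\lambda\\\hline
A_1&1&\frac12&\frac45&\frac7{10}&\frac12&\frac45&2\\
B_1&\frac{2197}{2400}&\frac{17}{30}&\frac{47}{50}&\frac{469}{600}&\frac{259}{480}&\frac{68}{75}&\frac73\\
A_2&1&\frac9{20}&1&\frac{11}{20}&\frac9{20}&1&2\\
B_2&\frac{697}{720}&\frac{49}{120}&\frac{101}{90}&\frac{88}{135}&\frac{113}{240}&\frac{121}{108}&\frac73
\end{array}
\]

We treat the leaves first. A heavy leaf has some room to spare, which we will need for its stem.

\begin{lem}\label{leaf}
A leaf $v$ of weight $p$ satisfies $K(v)\le C-\delta$, where $\delta$ is as follows.
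\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccccc}
p&[0,\frac38]&[\frac38,\frac12]&[\frac12,\frac58]&[\frac58,\frac34]&[\frac34,\frac78]&[\frac78,1]\\\hline
\text{Algorithm 1}&0&0.003&0.005&0.010&0.015&q/5\\
\text{Algorithm 2}&0&0.018&0.018&0.018&0.018&q/5
\end{array}
\]
\end{lem}

\begin{proof}
Let $R=1.0025(1+g_6+h_6)$ and $N=0.72\theta_1+\theta_2g_3+\theta_3$. Since $d\le e^{-2}$, we have $\sum_k\tau_k\le R$. Using also $g_1<0.72$, we get $K(v)\le\hat K(p)$, where
\begin{align*}
\hat K&=k_0+k_{11}g_3+k_{21}h_2+d\,U,\\
U&=k_{31}+0.72k_{12}+k_{22}g_3+\lambda(R-1)N.
\end{align*}
By Lemma \ref{calc}, $g_3\le2/3$, $R\le2.005$ and $N\le0.8$. The bound on $g_3$ shows that the largest of the four functions $U$ is the one for $B_1$. Call it $W$. It is increasing, and $W(1)<3.65$. Direct evaluation gives the following values, each within $10^{-4}$.
{\small
\[
\setlength{\arraycolsep}{3.5pt}
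\begin{array}{c|ccccc|cccc}
p&g_3&h_2&g_6+h_6&d&d\,W&\hat A_1&\hat B_1&\hat A_2&\hat B_2\\\hline
0&.3679&.2636&.1537&.1353&.2370&1.6068&1.6086&1.6235&1.6347\\
1/16&.3800&.2601&.1847&.1268&.2299&1.6035&1.6052&1.6199&1.6295\\
1/8&.3936&.2569&.2227&.1181&.2230&1.6013&1.6029&1.6174&1.6255\\
1/4&.4247&.2517&.3195&.1001&.2085&1.5991&1.6012&1.6149&1.6198\\
3/8&.4611&.2490&.4389&.0815&.1897&1.5979&1.6005&1.6136&1.6149\\
1/2&.5017&.2500&.5696&.0625&.1627&1.5946&1.5974&1.6111&1.6081\\
5/8&.5449&.2563&.6978&.0433&.1252&1.5879&1.5904&1.6062&1.5980\\
3/4&.5885&.2704&.8138&.0248&.0785&1.5796&1.5816&1.6012&1.5874\\
7/8&.6299&.2951&.9141&.0086&.0295&1.5769&1.5792&1.6034&1.5850\\
1&.6667&.3333&1&0&0&1.6000&1.6065&1.6333&1.6144
\end{array}
\]
}

To pass from these points to the whole interval, we bound $\hat K''$ from below. Expand $\hat K$ as a polynomial in $g_3,h_2,g_6,h_6,d$. Its coefficients are nonnegative, and each term $F$ satisfies $F''\ge F\cdot(\ln F)''$. The terms containing $g_3$ sum to at most
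\[
\tfrac23\big(\tfrac{17}{30}+e^{-2}\cdot\tfrac73\cdot2.005\cdot\tfrac12\big)<0.59.
\]
Between consecutive rows of the table, bound $d$ by its value at the left endpoint and $g_6+h_6$ by its value at the right endpoint. This gives $d\,(g_6+h_6)\le0.047$ everywhere. So the terms containing $g_6$ or $h_6$ sum to at most $\frac73\cdot1.0025\cdot0.8\cdot0.047<0.088$, and no term contains both. By Lemma \ref{calc},
\[
-\hat K''\le0.59+13\cdot0.088+2d\,W/q^2\le1.74+2d\,W/q^2.
\]
The right side is increasing. On the eight consecutive intervals of the table from $0$ to $7/8$, it is therefore at most
\[
M=2.3,\ \ 2.4,\ \ 2.5,\ \ 2.8,\ \ 3.1,\ \ 3.6,\ \ 4.3,\ \ 5.6.
\]
A function whose second derivative is at least $-M$ on an interval of length $\Delta$ exceeds its chord by at most $M\Delta^2/8$. Thus $\hat K$ exceeds the larger of its two endpoint values by at most
\[
.0012,\ \ .0012,\ \ .0049,\ \ .0055,\ \ .0061,\ \ .0071,\ \ .0084,\ \ .0110
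\]
on the respective intervals. Together with the table, this proves the lemma for $p\le7/8$.

On $[\frac78,1]$ we have $d/q\le0.07$, so
\[
\hat K\le k_0+k_{11}g_3+k_{21}h_2+0.26q.
\]
The right side is at most $C-0.026$ at $p=7/8$ and at most $C-0.003$ at $p=1$. Its second derivative is at least $-0.38$, so it exceeds its chord by less than $0.001$. Hence it is at most $C-q/5$.
\end{proof}

\begin{lem}\label{stem}
If a stem $u$ has weight $r$ and its partner $v$ has weight $p$, then $pK(v)+rK(u)\le(p+r)C$.
\end{lem}

\begin{proof}
Let $\eta=\sum_{k\ge0}e^{-k-\lfloor k/3\rfloor}=(1+e^{-1}+e^{-2})/(1-e^{-4})$. By definition,
\[
K(u)=k_0+(1-\tfrac r2)\big(k_{11}\alpha(p)+k_{21}\beta(p)\big)+(1-r)k_*,
\]
where
\[
k_*=k_{31}e^{-2}+(k_{12}+k_{22})e^{-3}+\lambda(\eta-1)\big((\theta_1+\theta_2)e^{-3}+\theta_3e^{-2}\big).
\]
For $A_1,B_1,A_2,B_2$, the number $k_*$ is at most $0.2442$, $0.2767$, $0.2246$, $0.2584$ respectively.

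The functions $\alpha$ and $\beta$ are increasing. If $p\le3/8$, then $\alpha\le0.3300$ and $\beta\le0.2373$. This gives $K(u)\le C$, and Lemma \ref{leaf} finishes this case. For larger $p$, substituting the upper bounds below, together with those for $k_*$, gives $K(u)\le C+\varepsilon-0.43r$.
\[
\begin{array}{c|cccc}
&p\le1/2&p\le5/8&p\le3/4&p\le1\\\hline
\text{bound on }\alpha&.3469&.3586&.3651&.3679\\
\text{bound on }\beta&.2636&.2954&.3292&.3679\\
\varepsilon\text{ for Algorithm 1}&.027&.064&.099&.137\\
\varepsilon\text{ for Algorithm 2}&.025&.065&.106&.150
\end{array}
\]
By Lemma \ref{leaf}, it suffices to show that $r(\varepsilon-0.43r)\le p\delta$. The left side is at most $\varepsilon^2/1.72$. On the four intervals from $3/8$ to $7/8$, the following comparisons show that $\varepsilon^2/1.72\le p\delta$, where $p$ is replaced by the left endpoint.
\[
\renewcommand{\arraystretch}{1.3}
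\begin{array}{cc|cccc}
&&[\frac38,\frac12]&[\frac12,\frac58]&[\frac58,\frac34]&[\frac34,\frac78]\\\hline
\text{Algorithm 1}&\varepsilon^2/1.72\le&.0005&.0024&.0057&.0110\\
&p\delta\ge&.0011&.0025&.0062&.0112\\\hline
\text{Algorithm 2}&\varepsilon^2/1.72\le&.0004&.0025&.0066&.0131\\
&p\delta\ge&.0067&.0090&.0112&.0135
\end{array}
\]
Finally, if $p\ge7/8$, then $r\le q$ gives $r\varepsilon\le0.15q\le pq/5=p\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Since $k_0\le1$ and $k_{ij}\le3\theta_i$, every mark $z$ has $K(z)\le1+3/(e^2-1)<C$. Apply Lemma \ref{stem} to each stem and its partner, and Lemma \ref{leaf} to the remaining leaves. This gives $\sum_zw_zA(z)\le C$ and $\sum_zw_zB(z)\le C$. By Lemma \ref{time}, the expected capture time is at most $Cn+O(1)$. Algorithm 1, with the rounding convention in the proof of Lemma \ref{time}, proves the first part. Algorithm 2 always starts at $o$, so it proves the second.
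\end{proof}

\section{Comments}

The visiting rules balance two kinds of gambler. One who sits on a single leaf is best pursued with many short visits. One who spreads over a large cluster of leaves is best pursued with a few long visits, since each visit spends a turn on the way back. These correspond to the rows $p=1$ and $p=0$ of the table in the proof of Lemma \ref{leaf}. The types occur in increasing order because a turn spent early in the first lap delays nearly every capture, while one spent late delays only a few.

The first bound can also be used with an announced initial vertex. If $G$ has radius $\operatorname{rad}(G)$, then the cop can announce a central vertex and walk from it to the random initial vertex of Algorithm 1. This takes expected time at most $1.61n+\operatorname{rad}(G)+O(1)$. So on graphs of radius $o(n)$, she achieves $(1.61+o(1))n$ under either convention.

Both parts of Theorem \ref{main} let the cop choose where she starts, and because of the additive constant they improve on \cite{G} only for large $n$. We do not reach the constant $3/2$ proposed in \cite{KW}, and we do not claim that $1.61$ or $1.64$ is optimal. It would be interesting to know whether the optimal constants under the two conventions are equal.

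\end{document}
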